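# Beyond Rank Reduction: Order-Optimal Estimation for Ill-Conditioned Complex Gaussian Linear Model with Random Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank estimators can outperform the Wiener filter when the array response matrix is ill-conditioned and inexactly known. We ask how far they are from the best possible estimator. The data are $T$ unlabeled snapshots $Y=(H_0+\tau G)X+\sqrt\epsilon N$, where $\tau$, $\epsilon$ and the full column rank matrix $H_0$ are known, and $G,X,N$ are independent standard Gaussian matrices. For complex data, we determine the smallest mean-square-error (MSE) over all estimators of $X$ up to universal constant factors. The formula is explicit and holds for every spectrum of $H_0$, every number of snapshots, and all noise and mismatch levels. For real data, the upper and lower bounds agree except for the term of the smallest singular value. A polynomial-time estimator attains the upper bound. It follows that rank reduction is order-optimal if the numbers of sensors and snapshots are at most proportional to the number of sources, and that it can otherwise lose an unbounded factor. For a large square Gaussian matrix known with relative error $s\le1$, the high-SNR error floor per source is of order $s$ for the best fixed linear estimator, but of order $s^2\log(e/s)$ for the best estimator with sufficiently many snapshots.

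*Keywords:* robust estimation, reduced-rank estimation, self-calibration, array signal processing

## 1. Introduction

Estimation of a random vector $\mathbf x$ from $\mathbf y=H\mathbf x+\sqrt\epsilon\,\mathbf n$ is a basic task in array processing and communications. The Wiener filter requires the array response matrix $H$, and it can perform poorly when built from an approximation. Rank reduction is a classical remedy [1, 2]. Piotrowski and Yamada [3] gave explicit sufficient conditions under which the reduced-rank MMSE and truncated SVD estimators beat the mismatched Wiener filter for ill-conditioned $H$ at high signal-to-noise ratio (SNR). They illustrated their results with a square Gaussian matrix under Gaussian perturbation.

Such comparisons do not tell us how much of the error caused by mismatch is unavoidable. Neither does optimization over fixed linear filters, whether minimax [4] or Bayesian [5]. The same unknown matrix usually acts on many snapshots, and these carry information about it. Auto-calibration [6] and semi-blind channel estimation [7] exploit this information.

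The closest work on fundamental limits concerns blind matrix calibration [8, 9], where replica formulas were proposed for large nominal matrices with independent entries. Those formulas were later argued to be only approximations [10]. The finite-sample limits for beamforming in [11] concern sampling error without model mismatch. We know of no matching upper and lower bounds for an arbitrary ill-conditioned nominal matrix.

We obtain such bounds for white Gaussian signals and noise, and a Gaussian perturbation with independent entries of variance $\tau^2$, independent of the nominal matrix. For a complex $m\times m$ nominal matrix with singular values $\sigma_1\ge\dots\ge\sigma_m>0$, the smallest MSE attainable from $T$ snapshots is, up to universal constants,

$$
\sum_{i=1}^m\min\left\{1,\ \frac{\epsilon+(m-i+1)\tau^2}{\sigma_i^2}+\frac{m\tau^2}{\sigma_i^2+T\tau^2}\right\}.\tag{1}
$$

Rank reduction gives $\sum_i\min\{1,(\epsilon+m\tau^2)/\sigma_i^2\}$. Thus a fixed filter pays for leakage from all $m$ modes, whereas with enough snapshots leakage from stronger modes can be removed. Theorem 1 also covers tall matrices, for which the perturbation itself supplies useful signal. In the real case, our lower bound omits the summand $i=m$.

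Several ingredients are classical. That second-order statistics leave a rotation undetermined underlies [7]. Gram–Schmidt cancellation is standard in adaptive arrays [12], and our lower bounds follow the van Trees method [13]. The main new work is an analysis of successive cancellation whose constants do not depend on the dimensions, the spectral gaps or the condition number.

Section 2 introduces the model, and Section 3 defines the quantity that governs its MSE. Section 4 analyzes a simple adaptive estimator. Section 5 contains the main theorem and the Gaussian case study. Section 6 gives an example, and Section 7 concludes. The proofs are in Appendices A–F, and Appendix G lists the known results we use.

## 2. Preliminaries

### 2.1. Stochastic Linear Model with Random Mismatch

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A standard Gaussian matrix has independent centered Gaussian entries of unit variance, circular if $\mathbb F=\mathbb C$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The relation $a\lesssim b$ means $a\le cb$ for a universal constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

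Fix $n\ge m\ge2$, $T\ge1$ and $\tau,\epsilon>0$. We observe

$$
Y=HX+\sqrt\epsilon N,\qquad H=H_0+\tau G,\tag{2}
$$

where $X\in\mathbb F^{m\times T}$, $G\in\mathbb F^{n\times m}$ and $N\in\mathbb F^{n\times T}$ are independent and standard Gaussian. The estimator knows $\tau$, $\epsilon$ and the nominal matrix $H_0=U\Sigma V^*$, whose singular values are $\sigma_1\ge\dots\ge\sigma_m>0$. Put

$$
J(\widehat X)=\frac1T\,\mathbb E\|\widehat X-X\|_F^2,\qquad J_T=\inf J(\widehat X),
$$

where the infimum is over all measurable functions of $Y$.

Replacing $Y$ by $U^*Y$ and $X$ by $V^*X$, we assume $H_0=\Sigma$. Denote the rows of $X,Y,G$ by $x_i,y_i,g_i$. We call $x_i$ the $i$-th *mode*, and $T^{-1}\mathbb E\|\hat x_i-x_i\|^2$ its *error*. We have

$$
y_i=\sigma_ix_i+e_i\quad(i\le m),\qquad y_i=e_i\quad(i>m).
$$

Given $X$, the rows $e_i$ are independent centered Gaussian vectors with common covariance

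$$
C=\mathbb E[e_i^*e_i\mid X]=\tau^2X^*X+\epsilon I_T.\tag{3}
$$

We call the last $k=n-m$ rows of $Y$ the *spare rows*.

### 2.2. Linear Estimation: Ridge, $r$-MMSE and $r$-SVD Estimators

A *fixed linear estimator* has the form $LY$, where $L$ does not depend on $Y$. The $r$-SVD and $r$-MMSE estimators of [3] estimate $x_i$, for $i\le r$, by $y_i/\sigma_i$ and $\sigma_iy_i/(\sigma_i^2+\epsilon)$, respectively. Both estimate the remaining modes by zero. Let

$$
\lambda=\epsilon+m\tau^2.
$$

The following benchmark is standard, cf. [5].

**Proposition 1.** *The best fixed linear estimator is the ridge estimator with parameter $\lambda$, and its MSE is*

$$
J_{\rm lin}=\sum_{i=1}^m\frac{\lambda}{\sigma_i^2+\lambda}.
$$

*For $r=\#\{i:\sigma_i^2>\lambda\}$, the $r$-SVD and $r$-MMSE estimators have MSE at most $\sum_i\min\{1,\lambda/\sigma_i^2\}\le2J_{\rm lin}$.*

*Proof:* See Appendix A.

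## 3. Error Profile of Ill-Conditioned Model

Put

$$
\nu=\lambda+T\tau^2,\qquad \omega=\frac{kT\tau^4}{\nu},\qquad d_i=m-i+1.
$$

**Definition 1.** For $i=1,\dots,m$, let

$$
\alpha_i=\frac{\epsilon}{\sigma_i^2+\omega}+\frac{m\tau^2}{\sigma_i^2+\omega+T\tau^2},\qquad
\eta_i=\frac{\nu}{T\sigma_i^2},\qquad
\rho_i=\min\{d_i,T\}\,\eta_i .
$$

The *error profile* of model (2) and its total are

$$
\Phi_i=\min\{1,\alpha_i+\rho_i\},\qquad \Phi=\sum_{i=1}^m\Phi_i.
$$

The sequences $\alpha_i$ and $\eta_i$ are nondecreasing. We will also use the immediate inequalities

$$
\omega\le k\tau^2,\qquad \eta_i\ge\tau^2/\sigma_i^2,\qquad \rho_i\ge d_i\tau^2/\sigma_i^2.\tag{4}
$$

**Remark 1.** The first term of $\alpha_i$ comes from noise. The second is the cost of learning the leakage from finitely many snapshots. The term $\rho_i$ comes from rotations between mode $i$ and weaker modes, which leave (3) unchanged. Finally, $\omega$ is the usable signal power that the perturbation sends into the spare rows.

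## 4. Performance Gain from Successive Orthogonalization

### 4.1. Direct Evaluation of Mean-Square-Error

Let $P_i$ be the $T\times T$ orthogonal projection, acting on row vectors, onto the orthogonal complement of $y_1,\dots,y_{i-1}$. Define

$$
\hat x_i^{\rm GS}=\sigma_i^{-1}y_iP_i,\qquad b_i=\tau^2\sum_{j<i}\sigma_j^{-2}.
$$

**Proposition 2.** *For $i\le l\le m$,*

$$
T^{-1}\mathbb E\|x_l(I-P_i)\|^2\le2b_i+\frac{i-1}{T}.\tag{5}
$$

*If $b_i\le1/2$, then*

$$
T^{-1}\mathbb E\operatorname{tr}(P_iC)\le2\epsilon+3d_i\tau^2,\qquad
T^{-1}\mathbb E\|x_jP_i\|^2\le\frac{2\epsilon+4d_i\tau^2}{\sigma_j^2}\quad(j<i),\tag{6}
$$

*and*

$$
T^{-1}\mathbb E\|\hat x_i^{\rm GS}-x_i\|^2\le\frac{2\epsilon+3d_i\tau^2}{\sigma_i^2}+\frac{i-1}{T}+2b_i.\tag{7}
$$

*Proof:* See Appendix B.

### 4.2. Interpretation of Proposition 2

The $r$-SVD estimator multiplies each row $y_i/\sigma_i$ by either $I_T$ or $0$. The estimator $\hat x_i^{\rm GS}$ uses a projection of intermediate rank in the space of snapshots. This replaces the leakage $m\tau^2$ by a multiple of $d_i\tau^2$, which is much smaller for the weakest modes. The condition $b_i\le1/2$ requires no spectral gap, and it allows $\|\tau G\|$ to be far larger than $\sigma_{i-1}$.

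## 5. Extension to Arbitrary Estimators

### 5.1. Objectives

We show that:

1. each source of error in Remark 1 affects every estimator;
2. one explicit estimator has MSE of order at most $\Phi$.

### 5.2. Results

Let $\mu_i=T^{-1}\mathbb E\|x_i-\mathbb E[x_i\mid Y]\|^2$, so that $J_T=\sum_i\mu_i$.

**Proposition 3.** *For every $i\le m$,*

$$
\mu_i\gtrsim\frac{\epsilon}{\sigma_i^2+\omega+\lambda}+\frac{m\tau^2}{\sigma_i^2+\omega+\nu}.\tag{8}
$$

*If $i<m$ or $\mathbb F=\mathbb C$, then*

$$
\mu_i\gtrsim\min\{1,\rho_i\}.\tag{9}
$$

*Moreover, over either field,*

$$
J_T\gtrsim\sum_{i=1}^m\frac{\epsilon}{\epsilon+\sigma_i^2+(k+d_i)\tau^2}.\tag{10}
$$

*Proof:* See Appendix C.

For square $H_0$, it suffices to estimate each mode by one of $0$, $y_i/\sigma_i$ and $\hat x_i^{\rm GS}$. For tall $H_0$, modes with $\sigma_i^2<\omega$ may need a further construction. We estimate their Gram matrix from the other rows, and then resolve the remaining rotation in blocks of geometrically decreasing size.

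**Proposition 4.** *Over either field, the estimator constructed in Appendix D satisfies $J(\widehat X)\lesssim\Phi$. It uses the SVD of $H_0$, one Gram–Schmidt orthogonalization, $O(\log m)$ Hermitian eigendecompositions and elementary matrix operations.*

*Proof:* See Appendix D.

These two propositions yield our main result.

**Theorem 1.** *Consider model (2) with any $n\ge m\ge2$, $T\ge1$, $\tau,\epsilon>0$ and any $H_0$ of rank $m$. If $\mathbb F=\mathbb C$, then*

$$
J_T\asymp\sum_{i=1}^m\min\left\{1,\ \frac{\epsilon}{\sigma_i^2+\omega}+\frac{m\tau^2}{\sigma_i^2+\omega+T\tau^2}+\frac{\min\{d_i,T\}}{T}\,\frac{\nu}{\sigma_i^2}\right\}=\Phi .
$$

*If $\mathbb F=\mathbb R$, then $\Phi-\Phi_m\lesssim J_T\lesssim\Phi$.*

*Proof:* See Appendix E.

**Remark 2.** The real case differs because a single real mode has only a sign ambiguity, whereas a complex mode has a continuous phase. Note that $\Phi_m\le\min\{1,(\sigma_{m-1}/\sigma_m)^2\Phi_{m-1}\}$. Hence $J_T\asymp\Phi$ also holds for real data whenever $\Phi\ge2$ or $\sigma_{m-1}\le2\sigma_m$.

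**Corollary 1.** *If $n=m$, then $\Phi_i$ is within universal constant factors of the $i$-th summand of (1).*

By Proposition 1, the efficiency of rank reduction is measured by $J_T/J_{\rm lin}$.

**Corollary 2.** *Over either field and for every $H_0$ of rank $m$,*

$$
J_{\rm lin}\lesssim\min\left\{\frac{n+T}{m},\ 1+\frac{n\tau^2}{\epsilon}\right\}J_T.\tag{11}
$$

*If $\mathbb F=\mathbb C$, then for fixed $n,m,T,\tau,\epsilon$,*

$$
\inf_{H_0}\frac{J_T}{J_{\rm lin}}\asymp\frac{\epsilon}{\lambda+\omega}+\frac{m\tau^2}{\nu+\omega}+\frac1T+\frac{\tau^2}{\lambda}.\tag{12}
$$

*Proof of Corollaries 1 and 2:* See Appendix F.

**Remark 3.** By (11), no nonlinear or adaptive method improves on rank reduction by more than a constant factor if $n+T\lesssim m$ or $n\tau^2\lesssim\epsilon$. For complex square models, (12) shows that the largest possible improvement is a factor of order

$$
\min\{m,\ 1+T/m,\ 1+m\tau^2/\epsilon\}.
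$$

This order is reached by matrices with one isolated small singular value, which is also the spectral shape of the example in [3].

### 5.3. Case Study: Square Gaussian Distributed $H$

As in [3, Section 5.3], let $H$ be an $m\times m$ standard Gaussian matrix. Suppose that we know $\widetilde H=H+s\widetilde G$, where $\widetilde G$ is an independent standard Gaussian matrix. Conditionally on $\widetilde H$, this is exactly model (2) with

$$
H_0=\frac{\widetilde H}{1+s^2},\qquad\tau^2=\frac{s^2}{1+s^2}.
$$

The average signal-to-noise ratio is $\mathrm{SNR}=m/\epsilon$. Below, $\mathbb E$ averages over $\widetilde H$.

**Corollary 3.** *Fix $0<s\le1$ and $\mathrm{SNR}\ge1$, and let $m\to\infty$ with $T/m\to t\in[0,\infty]$. Over either field, the upper and lower limits of $m^{-1}\mathbb EJ_T$ are both within universal constant factors of*

$$
\frac1{\sqrt{\mathrm{SNR}}}+\frac{s}{\sqrt{1+t}}+s^2\log\frac es,
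$$

*whereas $\lim m^{-1}\mathbb EJ_{\rm lin}\asymp\mathrm{SNR}^{-1/2}+s$.*

*Proof:* See Appendix F.

Thus unlabeled snapshots lower the high-SNR error floor from order $s$ to order $s^2\log(e/s)$, and no number of them lowers it further.

## 6. Numerical Example

Take $n=m=100$, $T=10^4$, $\tau=10^{-4}$ and $\epsilon=10^{-8}$, with $\sigma_1=\dots=\sigma_{99}=1$ and $\sigma_{100}=10^{-3}$. Then $\lambda=1.01\cdot10^{-6}$. The following values are computed from Appendix A and from (7), without simulation.

| Estimator | MSE |
|---|---|
| $r$-SVD and $r$-MMSE, $r=99$ | $\approx1.000$ |
| Wiener filter built from $H_0$ | $\approx0.990$ |
| Best fixed linear estimator | $\approx0.503$ |
| $y_i/\sigma_i$ for $i\le99$, and $\hat x_{100}^{\rm GS}$ | $<0.061$ |

One projection recovers most of the mode that rank reduction discards.

## 7. Conclusion

For the complex Gaussian model (2), we determined the smallest MSE up to universal constants, together with the worst-case efficiency of rank reduction. For the real model, the contribution of the last mode remains undetermined. We have not optimized the constants, and we do not treat non-Gaussian signals, structured perturbations or unknown $\tau$ and $\epsilon$.

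## Appendix A. Proof of Proposition 1

A column of $Y$ has covariance $H_0H_0^*+\lambda I$, and its cross-covariance with the corresponding column of $X$ is $H_0$. The linear MMSE formula gives the first claim.

The estimate $ay_i$, with $a$ real, has error $(1-a\sigma_i)^2+a^2\lambda$. For $a=0$ this is $1$, and for $a=1/\sigma_i$ it is $\lambda/\sigma_i^2$. For $a=\sigma_i/(\sigma_i^2+\epsilon)$ it is $(\epsilon^2+\lambda\sigma_i^2)/(\sigma_i^2+\epsilon)^2\le\lambda/\sigma_i^2$. ∎

## Appendix B. Proof of Proposition 2

Condition on $G$, so that the snapshots are independent and Gaussian. Let $H_{<i}$ and $Y_{<i}$ consist of the first $i-1$ rows of $H$ and $Y$, and put

$$
\Gamma=I-H_{<i}^*(H_{<i}H_{<i}^*+\epsilon I)^{-1}H_{<i}.
$$

Gaussian regression gives $X=BY_{<i}+R$, where $R$ is independent of $Y_{<i}$ and has independent columns of covariance $\Gamma$. The columns of $BY_{<i}$ have covariance $I-\Gamma$. Since $Y_{<i}P_i=0$ and $\operatorname{rank}(I-P_i)\le i-1$, we have for every $l$

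$$
\mathbb E[\|x_lP_i\|^2\mid G]\le T\Gamma_{ll},\qquad
\mathbb E[\|x_l(I-P_i)\|^2\mid G]\le T(1-\Gamma_{ll})+i-1.\tag{13}
$$

For $j<i$, define $\Gamma^{(j)}$ in the same way with row $j$ of $H_{<i}$ deleted. It is independent of $g_j$. The difference $\Gamma^{(j)}-\Gamma$ is positive semidefinite, with rank and norm at most one.

Consider one snapshot $(\mathbf x,\mathbf y)$. Let $\mathbf x^{(j)}$ be the conditional mean of $\mathbf x$ given $G$ and the coordinates $\mathbf y_l$ with $l<i$, $l\ne j$. The estimate $\mathbf y_j-\tau g_j\mathbf x^{(j)}$ of $\sigma_j\mathbf x_j$ has error variance $\epsilon+\tau^2g_j\Gamma^{(j)}g_j^*$, which cannot be smaller than the optimal value $\sigma_j^2\Gamma_{jj}$. With $u=\mathbb E\operatorname{tr}\Gamma$, we obtain

$$
\sigma_j^2\,\mathbb E\Gamma_{jj}\le\epsilon+\tau^2(u+1).\tag{14}
$$

Summing over $j<i$, and using $\Gamma_{ll}\le1$ for $l\ge i$, gives

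$$
\tau^2u\le d_i\tau^2+b_i(\epsilon+\tau^2+\tau^2u).
$$

If $b_i\le1/2$, then $\tau^2u\le\epsilon+3d_i\tau^2$. Both bounds in (6) now follow from (13), (14) and $\operatorname{tr}(P_iC)\le\epsilon T+\tau^2\|XP_i\|_F^2$.

To prove (5), note that $\Gamma$ decreases as $\epsilon\downarrow0$ to the projection $\Gamma^0$ onto $\ker H_{<i}$. This projection has trace $d_i$ almost surely. Passing to the limit in (14) gives

$$
\sum_{l\ge i}\mathbb E(1-\Gamma^0_{ll})=\sum_{j<i}\mathbb E\Gamma^0_{jj}\le(d_i+1)b_i.
$$

The last $d_i$ columns of $H_{<i}$ are exchangeable, so the terms on the left are equal. Hence $\mathbb E(1-\Gamma_{ll})\le2b_i$ for $l\ge i$, and (13) gives (5).

Finally, $\hat x_i^{\rm GS}-x_i=\sigma_i^{-1}e_iP_i-x_i(I-P_i)$. Given $X$ and $P_i$, the row $e_i$ is centered with covariance $C$. Thus (5) and (6) imply (7). ∎

## Appendix C. Proof of Proposition 3

Write $\beta=\dim_{\mathbb R}\mathbb F$, $\hat x_i=\mathbb E[x_i\mid Y]$ and $q_j=x_jC^{-1}x_j^*$. We first show that

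$$
\mathbb Eq_j^2\lesssim(T/\nu)^2.\tag{15}
$$

On the one hand, $q_j\le\|x_j\|^2/\epsilon$. On the other hand, $\tau^2XC^{-1}X^*\preceq\Pi$, where $\Pi$ projects onto the column space of $X$. This is a uniformly random projection of rank $\min\{m,T\}$ in $\mathbb F^m$, so $\mathbb E\Pi_{jj}^2\le3(T/\max\{m,T\})^2$. Since $\nu\le3\max\{\epsilon,m\tau^2,T\tau^2\}$, the two bounds give (15).

**Inequality (8).** Condition on the matrix $X_{-i}$ of all modes except $x_i$, and put $Q=\tau^2X_{-i}^*X_{-i}$. Moving $x_i$ in direction $v$ changes the mean of $y_i$ at rate $\sigma_iv$, and changes $C$ at rate $\dot C=\tau^2(v^*x_i+x_i^*v)$. The Fisher information of $Y$ in this direction is

$$
\beta\left[\sigma_i^2vC^{-1}v^*+\frac n2\operatorname{tr}\big((C^{-1}\dot C)^2\big)\right]
\le\beta(\sigma_i^2+2n\tau^4q_i)\,v(Q+\epsilon I)^{-1}v^*.
$$

The prior information is $\beta\|v\|^2$. Put $h=\sigma_i^2+2n\tau^4\,\mathbb E[q_i\mid X_{-i}]$. Fact 3, applied in $\beta T$ real coordinates, yields

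$$
T\mu_i\ge\mathbb E\operatorname{tr}\big[(Q+\epsilon I)(Q+(\epsilon+h)I)^{-1}\big].\tag{16}
$$

By (15), $(\mathbb Eh^2)^{1/2}\lesssim h_0:=\sigma_i^2+\omega+m\tau^2$. The matrix in (16) dominates $\epsilon(\epsilon+h)^{-1}I$, so Jensen's inequality gives $\mu_i\gtrsim\epsilon/(\epsilon+h_0)$. This is the first term of (8).

The same matrix also dominates $Q(Q+hI)^{-1}$. By the Cauchy–Schwarz inequality,

$$
T\mu_i\ge\frac{(\mathbb E\operatorname{tr}Q)^2}{\mathbb E\operatorname{tr}Q^2+\mathbb E[h\operatorname{tr}Q]}.
$$

Here $\mathbb E\operatorname{tr}Q=(m-1)T\tau^2$, $\ \mathbb E\operatorname{tr}Q^2\le(m+T)\tau^2\,\mathbb E\operatorname{tr}Q$, and $\mathbb E[h\operatorname{tr}Q]\lesssim h_0\,\mathbb E\operatorname{tr}Q$. This gives the second term.

**Inequality (9).** Let $i<m$ and $d=m-i$. For $j>i$, keep $Y$ fixed and rotate

$$
(x_i,x_j)\mapsto(x_i\cos\theta+x_j\sin\theta,\ x_j\cos\theta-x_i\sin\theta).
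$$

This preserves Lebesgue measure, the prior and $C$. The derivative of the joint log-density at $\theta=0$ is therefore

$$
S_j=\beta\operatorname{Re}\big(\sigma_ix_jC^{-1}e_i^*-\sigma_jx_iC^{-1}e_j^*\big),
$$

and

$$
\mathbb E[S_j^2\mid X]=\beta(\sigma_i^2q_j+\sigma_j^2q_i)\le2\sigma_i^2(q_i+q_j).
$$

The derivative of $f_j=\operatorname{Re}[(x_i-\hat x_i)x_j^*]$ is $\|x_j\|^2-\operatorname{Re}[(x_i-\hat x_i)x_i^*]$, which has mean $T(1-\mu_i)$. For each $Y$, the density is smooth with Gaussian decay in $X$. Integration by parts along the rotation thus gives $T(1-\mu_i)=-\mathbb E[f_jS_j]$.

Sum over $j>i$ and apply the Cauchy–Schwarz inequality:

$$
d^2T^2(1-\mu_i)^2\le T\mu_i\,\mathbb E\Big\|\sum_{j>i}S_jx_j\Big\|^2
\le T\mu_i\,\mathbb E\Big[\|X_{>i}\|^2\sum_{j>i}S_j^2\Big]
\lesssim T\mu_i\,\sigma_i^2\,d(d+T)\frac T\nu .
$$

The last step uses (15) and the bound $\mathbb E\|X_{>i}\|^4\lesssim(d+T)^2$ from Fact 1. Hence either $\mu_i\ge1/2$, or

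$$
\mu_i\gtrsim\frac{d}{d+T}\,\frac{\nu}{\sigma_i^2}\gtrsim\rho_i.
$$

If $i=m$ and $\mathbb F=\mathbb C$, use the rotation $x_m\mapsto e^{\mathrm i\theta}x_m$. Its score has conditional second moment $2\sigma_m^2q_m$. The same argument applies with $d=1$ and with $\mathrm ix_m$ in place of $x_j$.

**Inequality (10).** Revealing $H$ can only lower the optimal MSE. Therefore

$$
J_T\ge\sum_i\mathbb E\frac{\epsilon}{\epsilon+\gamma_i^2},
$$

where $\gamma_1\ge\dots\ge\gamma_m$ are the singular values of $H$. Let the $d_i$ columns of $Z$ form an orthonormal basis of $\ker H_{<i}$. By the Courant–Fischer theorem,

$$
\gamma_i\le\|HZ\|\le\sigma_i+\tau\|G_{\ge i}Z\|.
$$

Since $Z$ is independent of $G_{\ge i}$, the last matrix is standard Gaussian of size $(k+d_i)\times d_i$. Fact 1 gives $\mathbb E\gamma_i^2\lesssim\sigma_i^2+(k+d_i)\tau^2$, and Jensen's inequality completes the proof. ∎

## Appendix D. Proof of Proposition 4

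By Fact 1, there are universal constants $c_0\in(0,1]$, $\kappa\ge1$ and $c>0$ with the following property. For any fixed set $W$ of at most $c_0T$ modes, the event

$$
\Omega=\Big\{\|X\|^2\le\kappa(m+T),\quad \tfrac T2I\preceq X_WX_W^*\preceq2TI\Big\}
$$

satisfies $\mathbb P(\Omega^c)\lesssim e^{-cT}$. On $\Omega$ we have $\|C\|\le\kappa\nu$.

Put $c_1=1/(32\kappa)$. Let $\bar r\in\{0,\dots,m\}$ be the largest integer such that

$$
\alpha_j\le1\ \text{ and }\ \rho_j\le1\quad(j\le\bar r),\qquad\sum_{j\le\bar r}\eta_j\le c_1.\tag{17}
$$

For $j\le\bar r$, both $\alpha_j$ and $\rho_j$ are at most $\Phi_j$.

### D.1. Division of the modes

We divide the modes into four deterministic groups and bound the total error of each by a multiple of $\Phi$.

*Group 1: $d_i>c_0T$.* Here

$$
\lambda/\sigma_i^2\le T\eta_i\le\rho_i/c_0.\tag{18}
$$

Use $y_i/\sigma_i$ if $\sigma_i^2>\lambda$, and $0$ otherwise. The error is at most $\Phi_i/c_0$.

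*Group 2: $d_i\le c_0T$ and $i>\bar r$.* Use $0$. If the group is nonempty, its total error is at most $D=\min\{d_{\bar r+1},T\}$. One of the conditions in (17) fails at $\bar r+1$.

- If $\alpha_{\bar r+1}>1$, then $\Phi\ge D$ by monotonicity.
- If $\rho_{\bar r+1}>1$, then $\rho_j\ge d_j/D$ whenever $d_j\le D$. Hence $\Phi\ge D/2$.
- Otherwise, $\Phi\ge\sum_{j\le\bar r+1}\rho_j\ge D\sum_{j\le\bar r+1}\eta_j>c_1D$.

In each case, $D\lesssim\Phi$.

*Group 3: $d_i\le c_0T$, $i\le\bar r$ and $\sigma_i^2\ge\omega$.* If $\sigma_i^2\ge T\tau^2$, use $y_i/\sigma_i$, whose error is at most $3\alpha_i$. Otherwise use $\hat x_i^{\rm GS}$. By (4) and (17), $b_i\le\sum_{j<i}\eta_j\le1/2$, so (7) bounds the error by $4\alpha_i+3\rho_i+2b_i$. The sum of the $b_i$ over this group is at most $\sum_{j\le\bar r}\min\{d_j,T\}\eta_j\le\Phi$.

*Group 4: the remaining modes.* Suppose this group is nonempty. Then $k\ge1$, and

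$$
W=\{i:d_i\le c_0T,\ \sigma_i^2<\omega\}=\{p,\dots,m\}
$$

for some $p\le\bar r$. The group is $\{p,\dots,\bar r\}$. From now on, $\Omega$ refers to this $W$, and we write $w=d_p$ and $K=X_W^*X_W$.

### D.2. Estimation of the Gram matrix

Let $\mathcal K$ be the set of positive semidefinite $T\times T$ matrices of rank $w$ whose nonzero eigenvalues lie in $[T/2,2T]$. On $\Omega$, we have $K\in\mathcal K$. Using only the rows $y_j$ with $j\notin W$, we construct $M\in\mathcal K$ such that

$$
\mathbb E\big[1_\Omega\|M-K\|_F^2\big]\lesssim T^2\Phi.\tag{19}
$$

Put

$$
\alpha=\frac\epsilon\omega+\frac{m\tau^2}{\omega+T\tau^2},\qquad b=\sum_{j<p}\eta_j.
$$

Since $\sigma_p^2<\omega\le k\tau^2$, we have $\alpha\le2\alpha_p\le2$ and $w/k\le\rho_p$. For $j\in W$, we have $\Phi_j\ge\alpha_p$ and $\Phi_j\ge\rho_pd_j/w$. For $j<p$, we have $w\eta_j\le\rho_j\le\Phi_j$. Consequently,

$$
w\,(\alpha+b+w/k)\lesssim\Phi.\tag{20}
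$$

Below we define a Hermitian matrix $\widehat K=K+\mathcal E_1+\mathcal E_2$, and take $M$ to be a nearest point of $\mathcal K$ in Frobenius norm. Thus $M$ keeps the $w$ largest eigenvalues of $\widehat K$, clipped to $[T/2,2T]$. On $\Omega$, minimality gives $\|M-K\|_F^2\le2\operatorname{tr}[(\widehat K-K)(M-K)]$. As $M-K$ has rank at most $2w$, it follows that

$$
\|M-K\|_F^2\le16w\|\mathcal E_1\|^2+8\|\mathcal E_2\|_F^2.\tag{21}
$$

Let $\widehat C=k^{-1}\sum_{j>m}y_j^*y_j$ be the sample covariance of the spare rows.

**Case A: $\omega\ge T\tau^2$ or $\epsilon\ge m\tau^2$.** Then $\lambda/\omega\le2\alpha$. Every $j<p$ satisfies either (18) or $\sigma_j^2\ge\omega$, and the latter implies $\lambda/\sigma_j^2\le4\alpha_j$. Hence $\lambda/\sigma_j^2\lesssim\Phi_j\le1$ for all $j<p$. Set

$$
\widehat K=\tau^{-2}(\widehat C-\epsilon I)-\sum_{j<p}\sigma_j^{-2}y_j^*y_j,
$$

so that we may take

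$$
\mathcal E_1=\tau^{-2}(\widehat C-C)-\sum_{j<p}\sigma_j^{-2}C,\qquad
\mathcal E_2=-\sum_{j<p}\left[\frac{x_j^*e_j+e_j^*x_j}{\sigma_j}+\frac{e_j^*e_j-C}{\sigma_j^2}\right].
$$

Note that $\mathbb E\|e_j\|^4\le3\,\mathbb E(\operatorname{tr}C)^2\lesssim T^2\lambda^2$. Given $X$, the summands of $\mathcal E_2$ are independent and centered. Therefore

$$
T^{-2}\,\mathbb E\|\mathcal E_2\|_F^2\lesssim\sum_{j<p}\left(\frac\lambda{\sigma_j^2}+\frac{\lambda^2}{\sigma_j^4}\right)\lesssim\Phi.
$$

Fact 2, applied conditionally on $X$, gives

$$
T^{-2}\,\mathbb E[1_\Omega\|\mathcal E_1\|^2]\lesssim\frac{\nu\lambda}{kT\tau^4}+\Big(\frac\lambda{k\tau^2}\Big)^2+b^2
\le\frac\lambda\omega+\frac{\lambda^2}{\omega^2}+b^2\lesssim\alpha+b.
$$

Now (20) and (21) give (19).

**Case B: $\omega<T\tau^2$ and $\epsilon<m\tau^2$.** Then $m/T\le2\alpha\le4$. On $\Omega$, we therefore have $\|X\|^2\lesssim T$ and $\|C\|\lesssim T\tau^2$. With $P=P_p$, set $\widehat K=\tau^{-2}P\widehat CP$, so that we may take

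$$
\mathcal E_1=\tau^{-2}P(\widehat C-C)P+\epsilon\tau^{-2}P,\qquad
\mathcal E_2=PX_{<p}^*X_{<p}P+PKP-K.
$$

On $\Omega$,

$$
\|\mathcal E_2\|_F^2\lesssim T\big(\|X_{<p}P\|_F^2+\|X_W(I-P)\|_F^2\big).
$$

Since $b_p\le b\le1/2$, Proposition 2 applies and gives

$$
T^{-2}\,\mathbb E[1_\Omega\|\mathcal E_2\|_F^2]\lesssim\sum_{j<p}\frac\epsilon{\sigma_j^2}+wb+\frac{wm}T\lesssim\Phi.
$$

Here we used (20) and $\epsilon/\sigma_j^2\lesssim\Phi_j$, which again follows from either (18) or $\sigma_j^2\ge\omega$.

Put $a=\operatorname{tr}(PC)/(kT\tau^2)$. By (6), $\mathbb Ea\le2\alpha+3w/k$. Given $X$ and $P$, the projected spare rows are independent Gaussian vectors with covariance $PCP$. Fact 2 and $\epsilon/\tau^2<m$ show that, on $\Omega$,

$$
\mathbb E[\|\mathcal E_1\|^2\mid X,P]\lesssim T^2(a+a^2+\alpha).
$$

When $a\le1$, we use this bound in (21). When $a>1$, we use the trivial bound $\|M-K\|_F^2\le16wT^2\le16wT^2a$. Taking expectations and applying (20) proves (19).

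### D.3. Estimation of the rotation

Write $M=\bar X^*\bar X$ with $\bar X\in\mathbb F^{w\times T}$, and let $\bar X^\dagger$ be its pseudoinverse. For $p\le i\le\bar r$, put

$$
z_i=\sigma_i^{-1}y_i\bar X^\dagger\in\mathbb F^{w}.
$$

Define $w_0=w$ and $w_{l+1}=\lfloor w_l/17\rfloor$, and let $B_l$ be the set of the last $w_l$ indices of $W$. An index $i$ has *level* $l$ if $i\in B_l\setminus B_{l+1}$. In that case $w_l\le17d_i$.

We define rows $\hat o_i$ level by level. Let $\widehat O_l$ be the matrix of the rows $\hat o_j$ of level less than $l$. Let $\Pi_l$ be the spectral projection of $\widehat O_l^*\widehat O_l$ for the interval $[0,1/4]$, with $\Pi_0=I$. For $i\le\bar r$ of level $l$, set

$$
\hat o_i=z_i\Pi_l,\qquad\tilde x_i=\hat o_i\bar X.
$$

For the analysis, condition on $K$, $X_{<p}$ and the rows $y_j$ with $j\notin W$. Denote the conditional expectation by $\mathbb E'$. These variables determine $M$, $C$ and the event $\Omega$, which we assume to hold. Put $\delta=\|M-K\|_F/T$.

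The law of the rows outside $W$ depends on $X_W$ only through $K$. Hence, conditionally, $X_W=OX_0$, where $O$ is a Haar distributed orthogonal or unitary matrix and $X_0$ is any fixed $w\times T$ matrix with $X_0^*X_0=K$. The rows $e_i$, $i\in W$, are conditionally independent of each other and of $O$.

By polar decomposition, we can choose $X_0$ so that $A=X_0\bar X^\dagger\succeq0$. Then $A^2-I=(\bar X^\dagger)^*(K-M)\bar X^\dagger$, and so

$$
\|A-I\|_F\le\|A^2-I\|_F\le2\delta.
$$

Put $\Pi^\perp=I-\bar X^\dagger\bar X$. Since $M\Pi^\perp=0$, we have $\frac T2\|X_0\Pi^\perp\|_F^2\le\|K\Pi^\perp\|_F^2\le T^2\delta^2$. Therefore

$$
\|X_0-\bar X\|_F^2=\|X_0\Pi^\perp\|_F^2+\|(A-I)\bar X\|_F^2\le10T\delta^2.\tag{22}
$$

Let $o_i$, $i\in W$, be the rows of $O$. Then $z_i=o_iA+\xi_i$, where $\xi_i$ is centered, has covariance at most $2\kappa\eta_iI$, and is independent of $O$ and of the projection $\Pi_l$ at its level. Put

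$$
f_i=\mathbb E'\|\hat o_i-o_i\|^2,\qquad f=\sum_{i=p}^{\bar r}f_i<\infty.
$$

From $\hat o_i-o_i=o_i(A-I)\Pi_l+\xi_i\Pi_l-o_i(I-\Pi_l)$, we obtain

$$
f_i\le\frac{4\delta^2}{w}+2\kappa\eta_i\,\mathbb E'\operatorname{rank}\Pi_l+\mathbb E'\|o_i(I-\Pi_l)\|^2.\tag{23}
$$

*The rank term.* The matrix $O_l$ of true rows corresponding to $\widehat O_l$ has $w-w_l$ singular values, all equal to one. By Fact 4, at most $4\|\widehat O_l-O_l\|_F^2$ of the $w-w_l$ singular values of $\widehat O_l$ are at most $1/2$. Hence

$$
\mathbb E'\operatorname{rank}\Pi_l\le w_l+4f\le17d_i+4f.
$$

By (17), the middle terms of (23) sum to at most $34\kappa\Phi+8\kappa c_1f=34\kappa\Phi+f/4$.

*The last term.* We have $I-\Pi_l\preceq4\widehat O_l^*\widehat O_l$, and the rows of $O$ are orthonormal. Thus

$$
\|o_i(I-\Pi_l)\|^2\le4\sum_{j\in W\setminus B_l}|(\hat o_j-o_j)o_i^*|^2.
$$

Fix $j$ of level $l'$ with $w_{l'+1}\ge1$. The row $\hat o_j$ depends on $O$ only through $o_j$ and the rows outside $B_{l'}$. Permuting the other rows in $B_{l'}$ preserves Haar measure. Hence $\mathbb E'|(\hat o_j-o_j)o_i^*|^2$ has the same value for all $i\in B_{l'}\setminus\{j\}$. By Bessel's inequality, this value is at most $f_j/(w_{l'}-1)$. Therefore

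$$
\sum_{i\in B_{l'+1}}\mathbb E'|(\hat o_j-o_j)o_i^*|^2\le\frac{w_{l'+1}}{w_{l'}-1}f_j\le\frac{f_j}{16}.
$$

So the last terms of (23) sum to at most $f/4$. This is what prevents errors from compounding across levels.

Summing (23) now gives $f\le8\delta^2+68\kappa\Phi$. Since $\tilde x_i-x_i=(\hat o_i-o_i)\bar X+o_i(\bar X-X_0)$, it follows from (22) and (19) that

$$
\frac1T\sum_{i=p}^{\bar r}\mathbb E\big[1_\Omega\|\tilde x_i-x_i\|^2\big]\le\mathbb E\big[1_\Omega(4f+20\delta^2)\big]\lesssim\Phi.\tag{24}
$$

### D.4. The exceptional event

The final estimate $\hat x_i$ is the point nearest to $\tilde x_i$ in the ball with center $y_i/\sigma_i$ and radius $\sqrt{2\kappa T\nu}/\sigma_i$. Let

$$
\Omega_i=\Omega\cap\{\|e_iC^{-1/2}\|^2\le2T\}.
$$

On $\Omega_i$ the ball contains $x_i$, so $\|\hat x_i-x_i\|\le\|\tilde x_i-x_i\|$.

The vector $e_iC^{-1/2}$ is standard Gaussian, so $\mathbb P(\Omega_i^c)\lesssim e^{-c'T}$ for a universal $c'>0$. We always have $\|\hat x_i-x_i\|\le(\sqrt{2\kappa T\nu}+\|e_i\|)/\sigma_i$, and $\mathbb E\|e_i\|^4\lesssim T^2\nu^2$. The Cauchy–Schwarz inequality gives

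$$
T^{-1}\mathbb E\big[1_{\Omega_i^c}\|\hat x_i-x_i\|^2\big]\lesssim Te^{-c'T/2}\eta_i\lesssim\eta_i\le\Phi_i.
$$

Together with (24), this bounds the total error of Group 4 by a multiple of $\Phi$. ∎

## Appendix E. Proof of Theorem 1

The upper bound is Proposition 4. For the lower bound, let $i$ range over the indices for which (9) holds. Let $L_i$ be the sum of the right-hand sides of (8) and (9) and the $i$-th summand of (10). Then $\sum_iL_i\lesssim J_T$, so it suffices to show $\Phi_i\lesssim L_i$.

Put $a=\sigma_i^2+\omega$. We claim that $\epsilon/(\epsilon+a)\lesssim L_i$.

- If $\epsilon\ge m\tau^2$, then $\lambda\le2\epsilon$, and the first term of (8) gives the claim.
- If $\epsilon<m\tau^2$ and $T\le m$, then $\nu\le3m\tau^2$, and the second term of (8) gives it.
- If $\epsilon<m\tau^2$ and $T>m$, then $k\tau^2\le3\omega$. When $d_i\tau^2\le\sigma_i^2$, the claim follows from the summand of (10). Otherwise $\rho_i\ge1$ by (4), so $L_i\ge1$.

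If $\epsilon\ge a$, the claim gives $L_i\gtrsim1\ge\Phi_i$. If $\epsilon<a$, it gives $\epsilon/a\lesssim L_i$. In the latter case $a+\nu\le2(a+T\tau^2)+m\tau^2$, so the second term of (8) yields

$$
\min\left\{1,\frac{m\tau^2}{a+T\tau^2}\right\}\lesssim L_i.
$$

Since also $\min\{1,\rho_i\}\le L_i$, we conclude that $\Phi_i\lesssim L_i$. ∎

## Appendix F. Proofs of Corollaries 1–3

**Corollary 1.** Here $\omega=0$, and one direction follows from (4). For the other direction, if $T\ge m$, then $\rho_i\le(\epsilon+2d_i\tau^2)/\sigma_i^2$. If $T<m$, then $\rho_i\le2\lambda/\sigma_i^2$ and $\min\{1,m\tau^2/\sigma_i^2\}\le2m\tau^2/(\sigma_i^2+T\tau^2)$. ∎

**Corollary 2.** By (8) and $\omega\le k\tau^2$,

$$
\mu_i\gtrsim\frac{\lambda}{\sigma_i^2+\epsilon+(n+T)\tau^2},\qquad
\mu_i\gtrsim\frac{\epsilon}{\sigma_i^2+\epsilon+n\tau^2}.
$$

Both $\epsilon+(n+T)\tau^2$ and $\epsilon+n\tau^2$ are at least $\lambda$, and $z/(\sigma_i^2+z)$ increases with $z$. Comparison with $\lambda/(\sigma_i^2+\lambda)$ therefore gives (11).

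Let $\theta\le4$ be the right-hand side of (12). It is the value of $\alpha_i+\eta_i$ at $\sigma_i^2=\lambda$. As a function of $\sigma_i$, the quantity $\alpha_i+\eta_i$ decreases, while $\sigma_i^2(\alpha_i+\eta_i)$ is nondecreasing. Hence

$$
\Phi_i\ge\frac\theta4\min\{1,\lambda/\sigma_i^2\},
$$

and Theorem 1 gives $J_T\gtrsim\theta J_{\rm lin}$. Conversely, take $\sigma_m^2=\lambda$ and let the other singular values tend to infinity. Then $J_{\rm lin}\to1/2$ and $\Phi\to\min\{1,\theta\}$. ∎

**Corollary 3.** We have $\tau\asymp s$, and the entries of $H_0$ are independent Gaussians with variance in $[1/2,1]$. By Fact 5, if $d_i/m\to u\in(0,1)$, then $\sigma_i/\sqrt m$ converges in probability to a value within universal constant factors of $u$. The term $\Phi_m/m$ tends to zero.

By Theorem 1, Corollary 1 and bounded convergence, both limits of $m^{-1}\mathbb EJ_T$ are of the order of

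$$
\int_0^1\min\left\{1,\ \frac1{\mathrm{SNR}\,u^2}+\frac{s^2}u+\frac{s^2}{u^2+ts^2}\right\}du.
$$

Truncating the three terms separately changes this integral by at most a factor of three. The first two then contribute the orders $\mathrm{SNR}^{-1/2}$ and $s^2\log(e/s)$. The third contributes order $s$ if $t\le1$, and order $\min\{s/\sqrt t,1/t\}$ if $t\ge1$. When $1/t<s/\sqrt t$, both quantities are smaller than $s^2$ and are absorbed by the second term. This proves the first claim.

Similarly,

$$
\lim m^{-1}\mathbb EJ_{\rm lin}\asymp\int_0^1\min\left\{1,\frac{\mathrm{SNR}^{-1}+s^2}{u^2}\right\}du\asymp\mathrm{SNR}^{-1/2}+s.\qquad∎
$$

## Appendix G. Known Results Used

The complex versions of Facts 1 and 2 follow from the real ones by stacking real and imaginary parts.

**Fact 1** ([14, Theorem 4.6.1]). Let $Z$ be an $a\times b$ standard Gaussian matrix and $t\ge0$. With probability at least $1-2e^{-t^2}$, every unit row vector $v$ satisfies $\big|\|vZ\|-\sqrt b\big|\lesssim\sqrt a+t$. In particular, $\mathbb E\|Z\|^4\lesssim(a+b)^2$.

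**Fact 2** ([15]). If $\widehat C$ is the sample covariance of $k$ independent centered Gaussian vectors with covariance $C$, then

$$
\mathbb E\|\widehat C-C\|^2\lesssim\frac{\|C\|\operatorname{tr}C}{k}+\Big(\frac{\operatorname{tr}C}{k}\Big)^2.
$$

**Fact 3** (van Trees inequality [13]). Let a real parameter vector $\theta$ have a centered Gaussian prior with covariance $\Lambda^{-1}$, and let a regular likelihood have Fisher information $\mathcal I(\theta)$ with finite mean. Then every estimator satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge\operatorname{tr}(\Lambda+\mathbb E\,\mathcal I(\theta))^{-1}$.

**Fact 4** (Mirsky's theorem [16]). The ordered singular values of two matrices of equal size satisfy $\sum_i(s_i(A)-s_i(B))^2\le\|A-B\|_F^2$.

**Fact 5** (quarter-circle law [17]). For an $m\times m$ standard Gaussian matrix $Z$, the empirical distribution of the singular values of $Z/\sqrt m$ converges weakly in probability to the law with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$.
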